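# The Optimal Rate for Estimating the Innovation Density of ACD Durations from Rounded Time Stamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the innovation density of the ACD(1,1) model from $n$ event times recorded on a clock with tick $\Delta\le1$. Both feedback coefficients are positive, and the parameters lie in a known compact set. The density and its first two derivatives decay at a sufficient polynomial rate, and the durations have tail index at most $\kappa$. A kernel estimator that knows neither the parameters nor $\kappa$ has mean integrated squared error of order at most
$$\max\{n^{-4/5},(\Delta^\kappa/n)^{4/(5+\kappa)}\}.$$
For every $\kappa>0$ this is the minimax rate, up to constants, provided the class contains a regular member of index exactly $\kappa$, such as a suitable Burr model. A fixed tick therefore turns $n^{-4/5}$ into $n^{-4/(5+\kappa)}$. For stable models in the class, the rounded times also identify the stationary duration law, including its part below one tick.

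*Key Words:* ACD model; Durations; Rounded time stamps; Kernel estimator; Minimax rate; Tail index.

*JEL Classification Numbers:* C13, C14, C22, C41.

## 1. INTRODUCTION

Trades occur in continuous time, but a database stores the reading of a clock. When trading is active, the tick of that clock can be as long as a typical duration. In the Microsoft sample of Jin and Kawczak (2003), recorded in seconds, 9106 of 19826 durations are zero. Those authors seek an accurate nonparametric density estimate against which autoregressive conditional duration (ACD) models (Engle and Russell (1998)) can be tested, in the manner of Fernandes and Grammig (2005). The density examined by such tests is that of the innovations. Jin and Kawczak obtain a mean integrated squared error (MISE) of order $n^{-4/5}$ for their Birnbaum-Saunders and lognormal kernels. Their calculation treats the data as exact and independent, and their application sets the zeros aside. We ask what accuracy is possible from the data as they are recorded.

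Several lines of work come close to this question. Chen (2000) introduces gamma kernels, and Ouimet (2026) studies their minimax properties, both for exact independent observations. Blasques, Holý and Tomanová (2020) replace the continuous duration law by a zero-inflated discrete one, and Holý (2026) models the heaping of durations near whole seconds. Both models are parametric. The closest nonparametric result known to us is that of Comte and Duval (2018), who estimate the interarrival density of a renewal process observed on a grid. They require a small grid step or a "dead zone" condition excluding short durations. We know of no earlier rate, upper or lower, for the innovation density of an ACD model with a fixed tick.

This article determines the minimax rate for twice differentiable densities, under the assumptions of Section 2. The rate is governed by the clustering of durations. The conditional mean duration exceeds a high level $x$ for a fraction of order $x^{-\kappa}$ of the trades, where $\kappa$ is the tail index of Kesten (1973) and Goldie (1991). See Cavaliere, Mikosch, Rahbek and Vilandt (2024) for its role in ACD models. During these slow spells, one tick amounts to only $\Delta/x$ on the scale of the innovations. About $n(b/\Delta)^\kappa$ observations thus have resolution $b$, which suggests balancing $b^4$ against $1/\{nb(b/\Delta)^\kappa\}$.

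There are two difficulties in making this exact. First, the unknown parameters and the rounding of earlier times cause errors of order $b$, whereas the estimator can afford only $b^2$. Second, the remaining trades are the vast majority, and one must show that no use of their joint law improves the rate.

The tools we borrow are minimum distance selection in the style of Yatracos (1985), the near uniformity of rounding errors (as in Delattre and Jacod (1997)), and integration by parts with weights that vanish at discontinuities (as in Bally and Clément (2011)). The lower bound rests on a further observation. For suitable perturbations of the density, the ACD recursion makes the frequencies in the likelihood lacunary, as in a Riesz product, so that they cannot cancel at any order.

### 1.1. Outline of paper

Section 2 defines the estimator and states the upper and lower bounds. Section 3 applies them to familiar ACD specifications and to identification. Section 4 concludes. All proofs are in the Appendix.

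## 2. THE KERNEL ESTIMATOR AND ITS OPTIMAL RATE

Let $t_0=0$ and
$$X_i=t_i-t_{i-1}=\psi_i\varepsilon_i,\qquad \psi_{i+1}=\omega+\alpha X_i+\beta\psi_i, \tag{1}$$
where the $\varepsilon_i$ are independent with density $g$ on $[0,\infty)$ and mean one. Write $\theta=(\omega,\alpha,\beta,\psi_1)$. For a known $\Delta\in(0,1]$ we observe only
$$T_i=\Delta\lfloor t_i/\Delta\rfloor,\qquad D_i=T_i-T_{i-1},\qquad i=1,\dots,n. \tag{2}$$
Thus $|D_i-X_i|<\Delta$. We write $\|\cdot\|$ for the norm of $L^2[0,\infty)$.

The estimator uses a compact set $\Theta$ containing $\theta$ and an envelope $L(1+x)^{-p}$ for $g$. For $\vartheta=(\omega',\alpha',\beta',\psi_1')\in\Theta$, run the recursion on the recorded durations:
$$\tilde\psi_1(\vartheta)=\psi_1',\qquad \tilde\psi_{i+1}(\vartheta)=\omega'+\alpha'D_i+\beta'\tilde\psi_i(\vartheta).$$

*Choice of bandwidth and observations.* Put $H=1+2/\min_\Theta(\alpha\beta)$ and $J=\lceil(\log n)^2\rceil$. For $b\in\{1,\frac12,\frac14,\dots\}$ set
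$$N=b^{-5},\qquad M=\lceil Jb^{-2}\rceil,\qquad \tau=b^{-2/3}.$$
Call $i\in\{3,\dots,n\}$ eligible if $D_{i-2}\ge H\Delta/b$. Let $\mathcal E$ consist of the first $N$ eligible indices, or all of them if there are fewer. Call $b$ feasible if $|\mathcal E|=N$. We use the smallest feasible $b$, and put $\hat g=0$ if there is none.

*Choice of scale.* Let $\Theta_n\subset\Theta$ be an $n^{-2}$-net with $O(n^8)$ points. For nonempty $S\subset\mathcal E$ define
$$m_S(\vartheta)=|S|^{-1}\sum_{i\in S}\min\{D_i/\tilde\psi_i(\vartheta),\tau\}.$$
The comparison sets are
$$S(\vartheta,\vartheta',j)=\{i\in\mathcal E:\tilde\psi_i(\vartheta)>(1+jb)\tilde\psi_i(\vartheta')\},\qquad \vartheta,\vartheta'\in\Theta_n,\quad j=1,\dots,n.$$
Let $\hat\theta$ minimize $\max_S|m_S(\vartheta)-1|$ over $\vartheta\in\Theta_n$. The maximum runs over comparison sets with $|S|\ge M$ and is zero if there are none. Ties are broken in a fixed order.

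*Smoothing.* Draw independent $V_i$ with density $(1-|v|)_+$. Let $K(u)=(28-18u)1_{[1,2]}(u)$, so that $\int K=1$ and $\int uK(u)\,du=0$. Define
$$r_i(\vartheta)=\frac{D_i+\Delta V_i}{\tilde\psi_i(\vartheta)},\qquad \hat q(x)=\frac1{Nb}\sum_{i\in\mathcal E}K\Big(\frac{r_i(\hat\theta)-x}{b}\Big),\qquad \hat\mu=m_{\mathcal E}(\hat\theta).$$
The estimator is
$$\hat g(x)=\min\big\{[\hat\mu\,\hat q(\hat\mu x)]_+,\ L(1+x)^{-p}\big\},\qquad x\ge0. \tag{3}$$

Fix $\kappa>0$, $p>\max(5,\kappa+1)$ and $L$. Let $\mathcal P_\kappa$ be the class of pairs $(\theta,g)$ that satisfy the following assumptions.

(A1) $\theta\in\Theta$, a compact subset of $(0,\infty)^2\times(0,1)\times(0,\infty)$.

(A2) $g$ has mean one, is twice continuously differentiable on $[0,\infty)$, and $|g^{(m)}(x)|\le L(1+x)^{-p}$ for $m=0,1,2$.

(A3) $E(\alpha\varepsilon_1+\beta)^\kappa\ge1$.

For the lower bound the class must contain one regular member.

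(A4) Some $(\theta_0,g_0)\in\mathcal P_\kappa$ satisfies (A3) with equality and (A2) with a constant smaller than $L$. Moreover $g_0>0$ on $(0,\infty)$, and $y\mapsto\log g_0(e^y)$ has bounded derivatives of every positive order.

Note: Equality in (A3) says that the stationary durations have tail index $\kappa$. The inequality also admits heavier tails and nonstationary models. No condition is placed on $g(0)$ beyond (A2). Section 3 shows that (A4) can be met for every $\kappa>0$.

Define
$$b_n=\max\big\{n^{-1/5},\ (\Delta^\kappa/n)^{1/(5+\kappa)}\big\}. \tag{4}$$

**THEOREM 2.1 (Upper bound).** *There is a constant $C$ such that, for all $n\ge3$ and $\Delta\in(0,1]$,*
$$\sup_{(\theta,g)\in\mathcal P_\kappa}E\|\hat g-g\|^2\le Cb_n^4 .$$
*The estimator (3) does not depend on $\kappa$.*

**THEOREM 2.2 (Lower bound).** *Under (A4) there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $\Delta\in(0,1]$,*
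$$\inf_{\tilde g}\ \sup_{g:\,(\theta_0,g)\in\mathcal P_\kappa}E\|\tilde g-g\|^2\ge cb_n^4 .$$
*The infimum is over all estimators based on $T_1,\dots,T_n$, including randomized estimators and those that know $\theta_0$.*

## 3. APPLICATION TO ACD SPECIFICATIONS

Consider the Burr density $kx^{k-1}(1+rx^k)^{-1-1/r}$, rescaled to have mean one. If $k$ is a positive integer and $k/r\ge p-1$, it satisfies the conditions on $g_0$ in (A4) for large $L$. Given $\kappa$ and $\beta\in(0,1)$, exactly one $\alpha>0$ gives equality in (A3). Any class whose set $\Theta$ contains these coefficients, and whose $L$ is large enough, therefore has minimax MISE of order $b_n^4$.

For such a class the exact-data rate $n^{-4/5}$ is attainable if and only if $\Delta=O(n^{-1/5})$. Table 1 gives the rate for a fixed tick. Heavier duration tails help, because they supply more slow spells. The exponent $4/(5+\kappa)$ tends to zero as the tails become light.

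**TABLE 1.** Minimax MISE for a fixed tick.

| Boundary case of (A3) | $\kappa$ | Rate |
|---|---|---|
| Infinite mean duration | $1/2$ | $n^{-8/11}$ |
| Integrated ACD, $\alpha+\beta=1$ | $1$ | $n^{-2/3}$ |
| $(\alpha+\beta)^2+\alpha^2\mathrm{Var}(\varepsilon_1)=1$ | $2$ | $n^{-4/7}$ |
| Fourth moment just infinite | $4$ | $n^{-4/9}$ |

Call a model stable if $E\log(\alpha\varepsilon_1+\beta)<0$. Its durations then converge in law to a stationary distribution. The recorded zeros do not prevent us from recovering that distribution.

**COROLLARY 3.1 (Identification).** *Suppose two stable models in $\mathcal P_\kappa$ give the same law to $(T_i)_{i\ge1}$ for some $\Delta\in(0,1]$. Then they have the same $\omega,\alpha,\beta$ and $g$. In particular they have the same stationary duration law, including on $[0,\Delta)$.*

## 4. CONCLUSION AND OUTLOOK

Under (A1)-(A4), a fixed clock tick adds the tail index of the durations to the denominator of the usual MISE exponent. A kernel estimator based on the slow spells attains the resulting rate, and the other trades cannot improve it.

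The results concern ACD(1,1) with $\alpha,\beta>0$, a given number of trades, and innovation densities that are smooth and bounded at zero. The net $\Theta_n$ makes the estimator a theoretical construction, and we report no numerical study. Higher smoothness, the optimal rate for the stationary duration density, and specification tests based on (3) remain open.

## APPENDIX

Constants $c,C>0$ may change from line to line. They depend only on $\Theta,L,p,\kappa$ and, in the lower bound, on $(\theta_0,g_0)$. They never depend on $n$ or $\Delta$. We take $n$ large, which suffices because the loss of (3) is bounded.

Let $a_0=\min_\Theta\min(\omega,\psi_1)$, so that $\psi_i,\tilde\psi_i\ge a_0$. From (1), (2) and (4),
$$|\tilde\psi_i(\theta)-\psi_i|\le\frac{\alpha\Delta}{1-\beta},\qquad nb_n^5\min(1,b_n/\Delta)^\kappa=1,\qquad n^{-1/5}\le b_n\le n^{-1/(5+\kappa)}. \tag{A.1}$$

We use the inequality of Freedman (1975). If a martingale starts at zero and has increments bounded by $A$, the probability that it reaches $x$ while its predictable variation is at most $v$ is at most $\exp\{-x^2/(2v+2Ax)\}$.

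**LEMMA A.1.** *For a model in $\mathcal P_\kappa$ and $x\ge1$, the expected number of steps until $\psi_i\ge x$ is at most $Cx^\kappa$, from any state $\psi\ge a_0$.*

*Proof.* Put $Z_i=(\alpha\varepsilon_i+\beta)^\kappa$, $d=\beta^\kappa$, $Y_i=(\psi_i/a_0)^\kappa$ and $y=(x/a_0)^\kappa$. We may assume $y>1$. We have $Y_i\ge1$, $Z_i\ge d$ and $Y_{i+1}\ge Z_iY_i$.

Fix $s>1$ with $\kappa s<p-1$. Since $\alpha\varepsilon_i+\beta$ has a bounded density, $P(|Z-1|\ge c)\ge\frac12$. Strict convexity and $EZ\ge1$ give
$$E(Z-1-\log Z)\ge c,\qquad EZ^s\ge1+c.$$
By uniform integrability there is $A\ge1$ with $E(Z\wedge A)^s\ge1+c/2$.

Let $F_0(Y)=Y-d\log Y$ and
$$F(Y)=F_0(Y\wedge Ay)+By^{1-s}(Y\wedge Ay)^s ,$$
with $B$ to be chosen. This function is nondecreasing on $[d,\infty)$, and $0\le F\le Cy$ on $[1,\infty)$. For $1\le Y<y$,
$$EF_0(ZY)-F_0(Y)=Y(EZ-1)-dE\log Z\ge dE(Z-1-\log Z)\ge c .$$
Truncation at $Ay$ lowers this expectation by at most $E(ZY-Ay)_+\le Cy^{1-s}Y^s$. The second term of $F$ has expected increment at least $cBy^{1-s}Y^s$. For large $B$, therefore, $F(Y_i)$ has conditional expected increment at least $c$ until $Y_i\ge y$. Optional stopping proves the lemma. ∎

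*Proof* (**Proof of Theorem 2.1**).

**Feasible bandwidths.** Put $x=\max\{1,2(H+1)\Delta/b_n\}$. By Lemma A.1, from any state $\psi_i$ reaches $x$ within $Cx^\kappa$ steps with probability at least $\frac12$. At that time $\varepsilon_i\ge\frac12$ with probability at least $c$, by the Paley-Zygmund inequality. Then $D_i\ge H\Delta/b_n$, so $i+2$ is eligible for every $b\ge b_n$.

By (A.1), $x^\kappa\le Cnb_n^5$. The sample thus contains $cb_n^{-5}$ consecutive blocks, each of which yields an eligible index with conditional probability at least $c$. Outside an event of probability $\exp(-cb_n^{-5})$, there are at least $c'b_n^{-5}$ eligible indices, and the chosen bandwidth is at most $Cb_n$. Every feasible bandwidth is at least $n^{-1/5}$.

Fix a dyadic $b\in[n^{-1/5},Cb_n]$. We show that, outside an event of probability $O(n^{-2})$, feasibility of $b$ implies that the estimator built with $b$ has error at most $Cb^2$. A union bound over $b$ and the bounded loss then give the theorem. Note that $Jb^\epsilon\to0$ for each $\epsilon>0$.

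**Conditional moments.** Let $\mathcal F_i=\sigma(\varepsilon_l,V_l:l\le i)$. The event $\{i\in\mathcal E\}$ belongs to $\mathcal F_{i-2}$, and on it
$$\psi_i\ge\beta\psi_{i-1}\ge\alpha\beta X_{i-2}\ge2\Delta/b.$$
Let $U_i$ be the fractional part of $t_i/\Delta$, and put
$$\nu_i=(\Delta/\psi_i)(\tfrac12-U_{i-1}),\qquad \sigma_i(\vartheta)=\psi_i/\tilde\psi_i(\vartheta).$$

Let $\theta^*$ be a nearest point of $\Theta_n$ to $\theta$. As a function of $\vartheta$, $\tilde\psi_i$ is a polynomial of degree at most $n$ with nonnegative coefficients. Hence $\tilde\psi_i(\theta^*)/\tilde\psi_i(\theta)=1+O(1/n)$. With (A.1) this gives $\sigma_i(\theta^*)=1+O(b)$ on $\mathcal E$.

The function $x\mapsto\frac12-\{u+x\psi/\Delta\}$, where braces denote the fractional part, has a primitive that vanishes at zero and is bounded by $\Delta/\psi$. Integration by parts therefore gives, on $\{i\in\mathcal E\}$,
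$$E(U_i\mid\mathcal F_{i-1})=\tfrac12+O(b),\qquad E(\nu_i\mid\mathcal F_{i-2})=O(b^2). \tag{A.2}$$
For the second bound we used that $g(x)\Delta/\{\omega+\psi_{i-1}(\alpha x+\beta)\}$ has total variation $O(b)$.

Now let $i\in\mathcal E$ and suppose $\sigma=\sigma_i(\vartheta)=1+O(b)$. We have $D_i=X_i+\Delta(U_{i-1}-U_i)$ and $E\varepsilon_i^4\le C$. Truncation at a level of order $\tau$ therefore changes the mean of $D_i/\tilde\psi_i$ by $O(\tau^{-3})=O(b^2)$. By (A.2), for $A\in\{\frac12,1,2\}$,
$$E[\min\{D_i/\tilde\psi_i(\vartheta),A\tau\}\mid\mathcal F_{i-1}]=\sigma-\nu_i+O(b^2). \tag{A.3}$$
The conditional variance is bounded.

Put $\delta=\Delta/\tilde\psi_i(\vartheta)\le b$ and $g_\sigma(x)=\sigma^{-1}g(x/\sigma)$. The conditional density $q_i$ of $r_i(\vartheta)$ is bounded by $C$ and is linear between consecutive points of $\delta\mathbb Z$. For integers $d\ge1$,
$$q_i(d\delta)=\frac1\delta\int_{(d-U_{i-1})\delta}^{(d+1-U_{i-1})\delta}g_\sigma(x)\,dx .$$
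Taylor expansion and (A2) give, for $x\ge b$,
$$q_i(x)=g(x)-(\sigma-1)(xg(x))'+\nu_ig'(x)+O\big(b^2(1+x)^{2-p}\big).$$
Let $k_i(x)=b^{-1}K((r_i(\vartheta)-x)/b)$. Its conditional mean is $\int_1^2K(u)q_i(x+bu)\,du$. Both $\sigma-1$ and $\nu_i$ are $O(b)$, so the two moment conditions on $K$ give
$$\big\|E(k_i\mid\mathcal F_{i-1})-g+(\sigma-1)(xg)'-\nu_ig'\big\|\le Cb^2. \tag{A.4}$$

**Selection of the scale.** Let $S\subset\mathcal E$ be predictable. Let $\xi_i$, $i\in S$, be martingale differences with $|\xi_i|\le2\tau$ and bounded conditional variances. Apply Freedman's inequality for each possible value of $|S|\vee M$, noting that $\tau(J/M)^{1/2}\le1$. Outside an event of probability $Cne^{-cJ}$,
$$\Big|\sum_{i\in S}\xi_i\Big|\le\{J(|S|\vee M)\}^{1/2}. \tag{A.5}$$
We use (A.5) only polynomially many times, so we may assume that it holds in every use.

By (A.3) and (A.5) there is $C_1$ with the following property. On every comparison set with $|S|\ge M$, the averages of $\min\{D_i/\tilde\psi_i(\theta^*),A\tau\}$, $A\in\{\frac12,1,2\}$, are within $C_1b$ of one. By the definition of $\hat\theta$, $|m_S(\hat\theta)-1|\le C_1b$ on all these sets.

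Fix an integer $j_0>3C_1$. If $S=S(\theta^*,\hat\theta,j_0)$ had at least $M$ elements, truncation at $\tau/2$ would give
$$m_S(\hat\theta)\ge(1+j_0b)(1-C_1b)>1+C_1b.$$
If $S=S(\hat\theta,\theta^*,j_0)$ had at least $M$ elements, truncation at $2\tau$ would give
$$m_S(\hat\theta)\le(1+C_1b)/(1+j_0b)<1-C_1b.$$
Both are impossible. Define
$$G(\vartheta)=\{i\in\mathcal E:(1+j_0b)^{-1}\le\tilde\psi_i(\vartheta)/\tilde\psi_i(\theta^*)\le1+j_0b\}.$$
We have shown that
$$|\mathcal E\setminus G(\hat\theta)|\le2M. \tag{A.6}$$
For each fixed $\vartheta$, the set $G(\vartheta)$ is predictable, and (A.3) and (A.4) hold on it.

**Stochastic error.** Fix $\vartheta\in\Theta_n$, and put
$$\xi_i=1_{\{i\in G(\vartheta)\}}\{k_i-E(k_i\mid\mathcal F_{i-1})\},\qquad Z_m=\sum_{i\le m}\xi_i.$$
Then $\|\xi_i\|^2\le C/b$. Since $q_i\le C$, Young's inequality gives $E(\langle f,\xi_i\rangle^2\mid\mathcal F_{i-1})\le C\|f\|^2$ for predictable $f$.

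Choose $y=C'N/b$ so that $\sum_i\|\xi_i\|^2\le y/2$. If $\|Z_m\|^2$ ever exceeds $y$, the martingale $2\sum_{i\le m}\langle Z_{i-1},\xi_i\rangle$ exceeds $y/2$ at the first such time. Until then its increments are at most $C(y/b)^{1/2}$ and its predictable variation is at most $CNy$. By Freedman's inequality this has probability at most $e^{-c/b}$. Hence we may assume, simultaneously for all $\vartheta\in\Theta_n$, that
$$\|Z_n\|/N\le C(Nb)^{-1/2}=Cb^2. \tag{A.7}$$

**Removal of the first order bias.** Suppose $b$ is feasible. By (A.6), the indices outside $G(\hat\theta)$ contribute $O(Mb^{-1/2}/N)=o(b^2)$ to the norm of $\hat q$. They contribute $O(M\tau/N)=o(b^2)$ to $\hat\mu$.

By (A.2) and (A.5), applied with the filtration shifted by one step, $N^{-1}\sum_{\mathcal E}\nu_i=O(b^2)$. By (A.6) the same holds for the sum over $G(\hat\theta)$. Put
$$\bar s=N^{-1}\sum_{i\in G(\hat\theta)}\{\sigma_i(\hat\theta)-1\}=O(b).$$
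Then (A.3)-(A.7) give
$$\hat\mu=1+\bar s+O(b^2),\qquad \|\hat q-g+\bar s\,(xg)'\|\le Cb^2 .$$
Since $\|g_{\hat\mu}-g+(\hat\mu-1)(xg)'\|\le Cb^2$, we obtain
$$\|\hat\mu\,\hat q(\hat\mu\,\cdot)-g\|=\hat\mu^{1/2}\|\hat q-g_{\hat\mu}\|\le Cb^2 .$$
The clipping in (3) cannot increase the error. ∎

The next lemma is a uniform version of the upper tail bound of Kesten and Goldie.

**LEMMA A.2.** *Let $\theta=\theta_0$, $g\ge g_0/2$ and $E(\alpha\varepsilon_1+\beta)^\kappa=1$. Fix $r>\max(1,\kappa)$. Uniformly in such $g$, in $i$ and in $x>0$,*
$$E\min(1,\psi_i/x)^r\le C\min(1,x^{-\kappa}).$$

*Proof.* We may take $x\ge1$. Let $\Pi_m=\prod_{l\le m}(\alpha\varepsilon_l+\beta)$, with $\Pi_0=1$. Then $\psi_i$ is stochastically smaller than $CR$, where $R=\sum_{m\ge0}\Pi_m$. Since $\Pi_m^\kappa$ is a martingale, $P(\sup_m\Pi_m\ge x)\le x^{-\kappa}$.

For $k\in\mathbb Z$, let $N_k$ count the visits of $\Pi_m$ to $[2^k,2^{k+1})$. Each factor is below $(1+\beta)/2$ with probability at least $c$. After any visit, the product therefore falls by a factor of four in a fixed number of steps with probability at least $c$. With probability at least $1-2^{-\kappa}$ it never doubles afterwards. Given $N_k>0$, the count thus has a uniformly geometric tail, and
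$$EN_k^r\le C\min(1,2^{-\kappa k}).$$
On $\{\sup_m\Pi_m<x\}$ we have $R\le\sum_{2^k\le x}2^{k+1}N_k$. By Minkowski's inequality this sum has $L^r$ norm at most $Cx^{1-\kappa/r}$. Hence $E\min(1,R/x)^r\le Cx^{-\kappa}$. ∎

*Proof* (**Proof of Theorem 2.2**).

Write $b=b_n$, $\theta=\theta_0$, $\tilde\psi_i=\tilde\psi_i(\theta_0)$, $\eta_i=\log\varepsilon_i$ and $\mathcal F_i=\sigma(t_1,\dots,t_i)$. Continue the unobserved process to index $n+J$. Fix $r$ with $\max(1,\kappa)<r<p-1$. The symbol $O(b^\infty)$ means $O(b^s)$ for every $s$.

**Weights.** We first mark the times that can be moved within their tick. Take smooth functions $w,\zeta$ with values in $[0,1]$. The function $w$ has period one and vanishes near the integers. The function $\zeta$ vanishes near zero and equals one outside a small neighborhood of zero. Define
$$w_k=w(t_k/\Delta)\,\zeta(X_k)\,\zeta(X_{k+1})\,1\{D_k\le A\tilde\psi_k,\ D_{k+1}\le A\tilde\psi_{k+1}\}.$$
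Choose $C_0\ge1$ such that $\psi_{l+1}\le C_0(1+\varepsilon_l)\psi_l$.

For any $g\le2g_0$, the conditional densities of $X_k$, $X_{k+1}$ and the fractional part of $t_k/\Delta$ are uniformly bounded. This follows from the envelope in (A2) and from $\psi_k/\Delta\ge\psi_k\ge a_0$. Also $D_l/\tilde\psi_l\le C(1+\varepsilon_l)$. We can therefore make $P(w_k\ne1\mid\mathcal F_{k-1})$ uniformly as small as we wish. By Hölder's inequality we can fix $w,\zeta,A$ so that
$$E[(1+\varepsilon_k)^r(1+\varepsilon_{k+1})^r1_{\{w_k\ne1\}}\mid\mathcal F_{k-1}]\le\tfrac14(\beta/C_0)^{2r}. \tag{A.8}$$

By (A.1), $w_k>0$ forces $\varepsilon_k,\varepsilon_{k+1}\le A'$ for a constant $A'$. Fix $y_0>\log A'$ such that
$$\beta/(\alpha e^{y_0}+\beta)\le1/9. \tag{A.9}$$

**Hypotheses.** Let $\phi$ be the Meyer wavelet (Meyer (1992)). It is a real Schwartz function with orthonormal integer translates, and its Fourier transform is supported in $2\pi/3\le|\xi|\le8\pi/3$. Let $\chi$ be smooth with values in $[0,1]$, supported in $[y_0,y_0+3]$ and equal to one on $[y_0+\frac12,y_0+\frac52]$. For $j$ in
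$$\Lambda=\{j\in\mathbb Z:jb\in[y_0+1,y_0+2]\},$$
put
$$v_j(y)=b^2\phi(y/b-j),\qquad u_j=\chi v_j-e_j .$$

Let $\gamma_0(y)=e^yg_0(e^y)$. The correction $e_j$ is chosen to make $\gamma_0u_j$ orthogonal to $1$, $e^y$ and $(\alpha e^y+\beta)^\kappa$. To obtain it, fix a finite-dimensional subspace of $C_c^\infty(\mathbb R)$ that these three functionals map isomorphically onto their joint range, and take $e_j$ there. The three integrals for $\chi v_j$ are $O(b^\infty)$, because $v_j$ has only frequencies of order $1/b$. Hence $e_j$ and each of its derivatives are $O(b^\infty)$.

For $\lambda\in[-1,1]^\Lambda$ let $\eta_i$ have density
$$\gamma_\lambda=\gamma_0\Big(1+\sum_j\lambda_ju_j\Big),$$
and let $g_\lambda$ be the corresponding density of $\varepsilon_i$. We have $\sum_j|u_j^{(m)}|\le Cb^{2-m}$ for $m\le2$, and all $u_j$ have a common compact support. Thus $g_0/2\le g_\lambda\le2g_0$, the mean is one, and (A3) holds with equality. If $\max_j|\lambda_j|\le c_0$ for a small constant $c_0$, then (A2) holds as well.

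The $v_j$ are orthogonal with squared norm $b^5$, and $u_j-v_j$ is $O(b^\infty)$ in $L^2$. Therefore
$$\|g_\lambda-g_{\lambda'}\|^2\ge cb^5\sum_j(\lambda_j-\lambda_j')^2. \tag{A.10}$$

**Reduction to the score.** Fix $\lambda$ and $j$, and put $a=\gamma_0u_j/\gamma_\lambda$. Then $Ea(\eta_i)=0$. The score for $\lambda_j$ in the observed data is $E\{\sum_{i\le n}a(\eta_i)\mid\mathcal T\}$, where $\mathcal T=\sigma(T_1,\dots,T_n)$. We shall prove that, uniformly in $\lambda\in[-1,1]^\Lambda$ and $j$,
$$E\Big|E\Big\{\sum_{i\le n}a(\eta_i)\Bigm|\mathcal T\Big\}\Big|\le C. \tag{A.11}$$

Integrating in $\lambda_j$ then shows that the observed laws at adjacent vertices of $\{-c_0,c_0\}^\Lambda$ are within $Cc_0$ in total variation. Take $c_0$ so small that this is at most $\frac12$. By Assouad's lemma (Tsybakov (2009), Theorem 2.12), every estimator of the vertex then makes at least $|\Lambda|/4$ sign errors in expectation at some vertex. Apply this to the vertex whose density is nearest to $\tilde g$. By (A.10), the maximal risk of $\tilde g$ is at least $cb^5|\Lambda|\ge cb^4$. It remains to prove (A.11).

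**Decomposition of the score.** The terms with $i\le2J$ total $O(Jb^2)$. For $i>2J$ and $1\le m\le J$, put $k=i-2m$ and
$$\Gamma_{im}=\prod_{m'=1}^{m-1}(1-w_{i-2m'}),\qquad \mathcal G_{im}=\sigma(T_k;\ t_l,\ l\le i+J,\ l\ne k).$$
Apart from recorded times, $w_{k'}$ depends only on $t_{k'-1},t_{k'},t_{k'+1}$. Hence $\Gamma_{im}$ is $\mathcal G_{im}$-measurable. Define
$$R_i=\sum_{m=1}^J\Gamma_{im}\,E\{a(\eta_i)w_{i-2m}\mid\mathcal G_{im}\}.$$
This variable is $\mathcal F_{i+J}$-measurable. Each $\Gamma_{im}w_{i-2m}$ is $\mathcal F_{i-1}$-measurable, so
$$E(R_i\mid\mathcal F_{i-2J-1})=0. \tag{A.12}$$

Given $\mathcal G_{im}$, the time $t=t_k$ ranges over the interval $I=(T_k,T_k+\Delta)\cap(t_{k-1},t_{k+1})$. Its density is proportional to
$$P(t)=\frac1{X_kX_{k+1}}\prod_{l=k}^{i+J}\gamma_\lambda(\eta_l).$$
For $l\ge k+2$, $X_l$ does not depend on $t$, while $\psi_l$ is affine in $t$. Differentiating (1) gives
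$$\frac{d\eta_l}{dt}=c_l:=\frac{\alpha(1-\beta)\beta^{l-k-2}}{\psi_l},\qquad \frac{d^s\eta_l}{dt^s}=(s-1)!\,c_l^s,\qquad \frac{c_{l+1}}{c_l}\le\frac{\beta}{\alpha\varepsilon_l+\beta}\le1. \tag{A.13}$$

Enlarge $\mathcal G_{im}$ by the times $t_l$ with $i+J<l\le n+J$. The enlarged field contains $\mathcal T$. Since $\log\gamma_\lambda$ is uniformly Lipschitz, (A.13) shows that the conditional density of $t_k$ changes by a factor $1+O(\beta^J)$. Moreover
$$1-\sum_{m\le J}\Gamma_{im}w_{i-2m}=\prod_{m\le J}(1-w_{i-2m}),$$
and this has expectation at most $4^{-J}$ by (A.8). Consequently
$$E\big|E\{a(\eta_i)-R_i\mid\mathcal T\}\big|\le C(J\beta^J+4^{-J})=o(1/n).$$
Thus (A.11) will follow from $E(\sum_iR_i)^2\le C$.

**The oscillatory integral.** Put
$$z=z_{im}=b\psi_i\beta^{-2m}/\Delta,\qquad \rho(y)=(1+|y/b-j|)^{-2}+Jb.$$
We claim that
$$|E\{a(\eta_i)w_k\mid\mathcal G_{im}\}|\le Cb^2\rho(\eta_i)\min(1,z)^{r/2}. \tag{A.14}$$
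On the right, $z$ and $\eta_i$ take their realized values. Over $I$, $\psi_i$ varies by a bounded factor. Hence $c_i$ is of exact order $b/(\Delta z)$, and $\eta_i/b$ varies by at most $C/z$.

If $z\ge1$, then $\rho(\eta_i)$ varies by a bounded factor, and (A.14) follows from $|a|\le Cb^2\rho$. Let $z<1$. The part of $a$ due to $e_j$ contributes $O(b^\infty)$. Since $z\ge cb$, this is within the bound (A.14).

Write $e=\sum_{j'}\lambda_{j'}e_{j'}$, $v=\sum_{j'}\lambda_{j'}v_{j'}$, $\bar\gamma=\gamma_0(1-e)$ and $\bar\chi=\chi/(1-e)$. Then $\gamma_\lambda=\bar\gamma(1+\bar\chi v)$. Let $\bar P$ be $P$ with $\bar\gamma$ in place of $\gamma_\lambda$. The product has at most $3J+1$ factors and $|v|\le Cb^2$, so $\bar P\le2P$.

Where $w_k>0$ we have $\chi(\eta_k)=\chi(\eta_{k+1})=0$. Expanding the other factors, the remaining part of $\int_Ia(\eta_i)w_kP\,dt$ equals
$$\sum_BI_B,\qquad I_B=\int_IQ_B\,v_j(\eta_i)\prod_{l\in B\setminus\{i\}}v(\eta_l)\,dt,\qquad Q_B=w_k\bar P\prod_{l\in B}\bar\chi(\eta_l).$$
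Here $B$ runs over the subsets of $\{k+2,\dots,i+J\}$ that contain $i$.

Each $Q_B$ is smooth with compact support in $I$, since the indicator in $w_k$ is constant on $I$. On this support $X_k$ and $X_{k+1}$ are bounded below. By (A4), $\log\bar\gamma$ has bounded derivatives, and the derivatives in (A.13) are summable in $l$. Therefore, for each $s$,
$$|Q_B^{(s)}|\le C_s^{|B|}\Delta^{-s}\bar P. \tag{A.15}$$
Fix an integer $s\ge2+r/2$.

Suppose first that $B=\{i\}$. The $s$-fold primitive of $\phi$ that vanishes at infinity is a Schwartz function. Integrating by parts $s$ times, with $d/d\eta_i=c_i^{-1}d/dt$, we get
$$|I_B|\le Cb^2z^s\sup_I(1+|\eta_i/b-j|)^{-2}\int_I\bar P\le Cb^2z^{s-2}\rho(\eta_i)\int_I\bar P. \tag{A.16}$$

Suppose next that $|B|\ge2$. Represent $v_j$ and each $v$ as Fourier integrals. Their transforms have $L^1$ norms at most $Cb^2$ and $Cb^2|\Lambda|\le Cb$, respectively. We are led to integrals $\int_IQ_Be^{\mathrm i\Omega}dt$ with
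$$\Omega=\sum_{l\in B}\xi_l\eta_l,\qquad \frac{2\pi}{3b}\le|\xi_l|\le\frac{8\pi}{3b}.$$
On the support of $Q_B$ we have $\varepsilon_l\ge e^{y_0}$ for every $l\in B$. By (A.9) and (A.13), $c_l$ falls by a factor of at least nine from each element of $B$ to the next. With $l_1=\min B$,
$$\sum_{l\in B\setminus\{l_1\}}|\xi_l|c_l\le4|\xi_{l_1}|c_{l_1}\sum_{h\ge1}9^{-h}=\tfrac12|\xi_{l_1}|c_{l_1}.$$
The first frequency therefore dominates, whatever the signs of the others, and
$$|\Omega'|\ge\tfrac12|\xi_{l_1}|c_{l_1}\ge c_i/b\ge c/(\Delta z).$$
By (A.13), each higher derivative of $\Omega$ is bounded by a constant times $|\Omega'|$.

Integrating by parts $s$ times and using (A.15) yields $|I_B|\le C^{|B|}b^{|B|+1}z^s\int_I\bar P$. Hence
$$\sum_{|B|\ge2}|I_B|\le Cb^2\{(1+Cb)^{3J}-1\}z^s\int_I\bar P\le Cb^2(Jb)z^s\int_I\bar P. \tag{A.17}$$
Dividing (A.16) and (A.17) by $\int_IP$ proves (A.14).

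**Variance of the remainder.** By (A.14),
$$|R_i|\le Cb^2\rho(\eta_i)Y_i,\qquad Y_i=\sum_{m\le J}\Gamma_{im}\min(1,z_{im})^{r/2},$$
and $Y_i$ is $\mathcal F_{i-1}$-measurable. We have
$$\psi_i\le\psi_{i-2m+2}\prod_{l=i-2m+2}^{i-1}C_0(1+\varepsilon_l).$$
Apply (A.8) successively to the $m-1$ factors of $\Gamma_{im}$, starting with the latest. Then Lemma A.2 and (A.1) give
$$E\,\Gamma_{im}^2\min(1,z_{im})^r\le C4^{-m}E\min(1,b\psi_{i-2m+2}/\Delta)^r\le\frac{C4^{-m}}{nb^5}.$$
By Minkowski's inequality, $EY_i^2\le C/(nb^5)$.

Since $\gamma_\lambda$ is bounded, $E\rho(\eta_i)\le CJb$ and $E\rho(\eta_i)^2\le Cb$. Hence $ER_i^2\le C/n$. For $i<i'$, integrating out $\eta_{i'}$ and applying the Cauchy-Schwarz inequality gives
$$E|R_iR_{i'}|\le CJb^5\,E\{\rho(\eta_i)Y_iY_{i'}\}\le CJb^{1/2}/n .$$
By (A.12), $R_i$ and $R_{i'}$ are orthogonal when $i'-i>3J$. Therefore
$$E\Big(\sum_iR_i\Big)^2\le C(1+J^2b^{1/2})\le C .$$
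This proves (A.11) and the theorem. ∎

*Proof* (**Proof of Corollary 3.1**).

Denote the models by $(\theta,g)$ and $(\theta',g')$. By Theorem 2.1 the same estimator is consistent for both densities, so $g=g'$.

By (A.1), $E(D_i\mid T_1,\dots,T_{i-1})$ is within $C\Delta$ of both $\tilde\psi_i(\theta)$ and $\tilde\psi_i(\theta')$. Their difference is thus bounded almost surely, uniformly in $i$. Subtracting the two recursions shows that, under the first model,
$$\psi_i\,|(\alpha-\alpha')\varepsilon_i+\beta-\beta'|\le C\quad\text{almost surely, for all } i.$$
By Lemma A.1 the $\psi_i$ have no common bound. Since $\varepsilon_i$ is independent of $\psi_i$ and has a density, $\alpha=\alpha'$ and $\beta=\beta'$.

By stability, the durations in the two models converge in law to $\omega X^\circ$ and $\omega'X^\circ$. Here $X^\circ=\varepsilon_0\sum_{m\ge0}\Pi_m$, with $\Pi_m$ as in Lemma A.2 and $\varepsilon_0$ an independent innovation. By (A3), $P(\alpha\varepsilon_1+\beta>1)>0$, so $X^\circ$ is unbounded. Since $|X_i-D_i|<\Delta$ in both models, the quantiles of the two limits differ by at most $2\Delta$. This forces $\omega=\omega'$. ∎
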